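# Measuring the Long-term Cost of Single-Peaked Rewards via All-Horizon Policy Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Allocating loans, funding or attention changes what the recipients can return later. Lindner, Heidari and Krause model this with single-peaked bandits, in which the reward of each of $N$ arms first rises concavely and then falls. Their algorithm SPO has policy regret $R_T=o(T)$ on every fixed instance. We determine how far this guarantee can be improved. The per-step regret of SPO, summed over all doublings of the horizon, is $O(N)$ on every instance. Conversely, up to constants, a single instance can force any algorithm to spend this budget in any prescribed way. If at most $K$ arms are non-monotone, the optimal budget is $\Theta\big((K+1)\log\frac{2N}{K+1}\big)$, and we find its leading constant for $K=o(N)$. By this measure, single-peaked bandits are exponentially harder than monotone ones. SPO is optimal for the former and exponentially suboptimal for the latter. A damped form of optimism is optimal for every $K$, without knowing $K$ or the horizon.

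## 1 Introduction

When an algorithm repeatedly decides who receives a resource, each decision changes what later decisions can achieve. Lindner, Heidari and Krause [1] proposed *single-peaked bandits* as a model of such effects, together with the algorithm *Single-Peaked Optimism* (SPO). They asked for tighter bounds for SPO, for guarantees under noise, and for the limits of optimism as a route to low policy regret.

Consider a planner who funds one of $N$ communities in each period. For fixed communities, her loss per period vanishes as the horizon grows [1]. For a fixed horizon, there are communities on which every planner loses a constant amount per period [3, 4]. Neither fact tells her at how many horizons the *same* communities can be hard to serve.

We answer this question through the **all-horizon regret**
$$
S=\sum_{T\ge1}\frac{R_T}{T(T+1)},
$$
where $R_T$ is the policy regret at horizon $T$ on one fixed instance. This is essentially the per-step regret integrated over $\ln T$. It also equals the expected policy regret under a random horizon that is at least $t$ with probability $1/t$.

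**Technical findings.** We first characterize, up to constants, the per-step regrets that one instance can force along a geometric sequence of horizons: they are the bounded sequences with sum $O(N)$ (Section 3). This yields an exact integral test, with its threshold near $T/\log T$.

We then determine the optimal worst-case value of $S$ as a function of the number of non-monotone arms (Section 4).

| Instances | Best possible $S$ | $S$ of SPO |
|---|---|---|
| Every arm is monotone | $(2+o(1))\ln N$ | $\Theta(N)$ |
| At most $K=o(N)$ non-monotone arms | $(1+o(1))\big(\ln N+(K+1)\ln\frac N{K+1}\big)$ | $\Theta(N)$ |
| All single-peaked bandits | $\Theta(N)$ | $\Theta(N)$ |

The lower bounds hold for randomized algorithms that know the horizon. One deterministic algorithm that does not know it attains all three optimal values. Sub-Gaussian noise does not change their order (Section 5).

**Broader implications.** Rewards that rise *and then* fall create a difficulty that neither half creates alone. Full optimism is a sensible precaution if most communities may peak, and is wasteful if few do. A planner can start cautiously and become more optimistic with each peak she observes.

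### 1.1 Related Work

Heidari, Kearns and Roth [2] introduced the increasing and decreasing settings that [1] unifies. For increasing concave rewards, Metelli et al. [3], Patil et al. [4] and Fiandri et al. [5] prove linear regret lower bounds on instances that depend on the horizon. The upper bounds of [3, 5] depend on the increments of the instance. Competitive ratios for increasing rewards are studied in [4, 6, 7]. These works treat each horizon separately. To our knowledge, neither an instance-independent bound on $S$ nor a separation between single-peaked and monotone bandits was known.

We borrow several ideas:

- Linear extrapolation comes from [1, 2], and its horizon-free form from [3, 4]. The two-window slope estimate is adapted from [3].
- A ramp that either flattens or continues is the standard hard arm [3, 4, 6].
- Hiding a change among many positions, and exploring more after each detected change, are familiar from switching bandits [8, 9].
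- Lower bounds on one instance at many sample sizes are studied in learning theory [10].

Optimism is also known to fail, for different reasons, in linear bandits [11].

## 2 The Setting

There are $N\ge2$ arms. The $n$-th pull of arm $i$ pays $f_i(n)\in[0,1]$, and $F_i(n)=\sum_{m\le n}f_i(m)$. Rewards are observed exactly until Section 5. "Increasing" and "decreasing" are meant weakly.

**Definition 1** ([1]). A function $f_i$ is *single-peaked* if there is $\bar m_i\in\{1,2,\dots,\infty\}$ such that $f_i$ is increasing and concave up to $\bar m_i$, and $f_i(n)\le f_i(n-1)$ for $n>\bar m_i$.

For $n\ge2$, let $\Delta_i^+(n)$ and $\Delta_i^-(n)$ be the positive and negative parts of $f_i(n)-f_i(n-1)$. Each of these two sequences has sum at most one, and $\Delta_i^+$ is decreasing. Every set $\{n:f_i(n)>\theta\}$ is an interval. The *total rise* is $U=\sum_{i,n}\Delta_i^+(n)\le N$.

Let $\mathcal B(N,K)$ be the class of $N$-armed single-peaked bandits with at most $K$ non-monotone arms, where $0\le K\le N$. The optimal reward is
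$$
\mathrm{OPT}_T=\max_{n_1+\dots+n_N=T}\sum_iF_i(n_i).
$$
The *policy regret* $R_T$ is $\mathrm{OPT}_T$ minus the algorithm's expected reward. An algorithm may use a different randomized policy for each $T$.

SPO first pulls each arm $N_{\rm init}=\max\{2,\lceil\log T\rceil\}$ times, stopping if time runs out. Afterwards, with pull counts $n_i$ and $h$ steps left, it pulls an arm maximizing
$$
p_i=\sum_{x=1}^{h}\min\{1,\ f_i(n_i)+x\,\Delta_i^+(n_i)\}.
$$

## 3 The Regret That One Instance Can Force

Our first result lets an adversary distribute a regret budget of order $N$ freely over time scales. All proofs are in Appendix A.

**Theorem 1.** *Let $T_1\ge140$ and $T_{k+1}\ge20T_k$ be integers, and let $H_k$ be any nonempty set of integers in $[0.9T_k,T_k]$. Let $P\le N/2$ be a positive integer, and let $\varepsilon_k\in[0,1]$ satisfy $\sum_k\varepsilon_k\le P$. For every algorithm there is one instance in $\mathcal B(N,2P-2)$ such that, for every $k$,*
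$$
R_T\ \ge\ \frac{\varepsilon_k}{672}\,T\qquad\text{for at least half of the horizons }T\in H_k.
$$
*If $P=1$, all arms are increasing.*

Taking $H_k=\{T_k\}$ forces regret at every $T_k$. At each scale, the construction gives one of two arms a temporary advantage that appears only after about half of the horizon has been spent on that arm. The advantage then cancels exactly, so the same pair of arms can be used again at the next scale.

### 3.1 Regret Analysis of SPO

No larger budget can be forced.

**Theorem 2.** *On every single-peaked bandit, SPO satisfies*
$$
S\ \le\ \sum_{j\ge0}\ \max_{2^j\le T<2^{j+1}}\frac{R_T}{T}\ \le\ 63\,U+O(\log N)\ =\ O(N).
$$

The proof compares the runs of SPO at different horizons and charges each pull only to the first run that makes it. A pull that was worth much less than SPO hoped uses up a proportional part of the total rise.

Theorem 2 implies the guarantee $R_T=o(T)$ of [1]. The proof in [1] relies on the claim that $T\Delta_i^+(n_T)\to0$ whenever $n_T\to\infty$, which fails for $f_i(n)=1-1/n$ and $n_T=\lceil\log T\rceil$. Our proof does not use that claim, so it also closes this gap.

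For $\varepsilon\le1/672$, the two theorems show that one instance can force per-step regret $\varepsilon$ in $\Theta(N/\varepsilon)$ doublings of the horizon, and no more. They also settle which rates are possible.

**Corollary 1.** *Let $\varepsilon(T)>0$ be decreasing, and let $E=\{T:R_T\ge\varepsilon(T)\,T\}$.*

1. *If $\sum_T\varepsilon(T)/T<\infty$, every algorithm has a two-armed increasing instance on which $E$ has positive lower density.*
2. *If $\sum_T\varepsilon(T)/T=\infty$, then for SPO the set $E$ has lower density zero on every single-peaked bandit.*
3. *If $\varepsilon(T)\to0$, every algorithm has a two-armed increasing instance on which $E$ is infinite.*

For example, regret $T/(\log T)^{1+\delta}$ can be forced on a positive fraction of horizons for every $\delta>0$, but regret $T/\log T$ cannot.

## 4 Damped Optimism: An Optimal Algorithm for Any Number of Peaks

*Damped Optimism* (DO) extrapolates over a short distance and lengthens that distance whenever it sees an arm peak.

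> **Algorithm 1 (DO).** At each step $t=1,2,\dots$:
>
> 1. Let $\kappa_t$ be the number of arms on which both a strict increase and a strict decrease have been observed.
> 2. Set $\ell_t=\lceil t(\kappa_t+1)/(N+1)\rceil$.
> 3. If some arm has $n_i<2$, pull it. Otherwise pull an arm maximizing $f_i(n_i)+\ell_t\,\Delta_i^+(n_i)$.

### 4.1 Matching Bounds

Define
$$
\Psi(N,K)=\ln N+(K+1)\ln\frac{e(N+1)}{K+1}.
$$

**Theorem 3.**

1. *Every algorithm has an instance in $\mathcal B(N,K)$ with $S\ge c\,\Psi(N,K)$, where $c>0$ is an absolute constant. As $N/(K+1)\to\infty$, one may replace $c$ by $1-o(1)$.*
2. *For every $K$ and every instance in $\mathcal B(N,K)$, DO satisfies $S\le\Psi(N,K)+2K+5$.*

The lower bound hides one good arm in each of $K+1$ groups of decoys. An algorithm must either pay to test many decoys or discover each good arm late. For the upper bound, shortening the extrapolation by a factor $\lambda$ divides the cost of exploration by $\lambda$. It also delays each discovery by $\ln\lambda$ in logarithmic time, and at most $K+1$ discoveries matter at each reward level.

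### 4.2 The Limits of Optimism

On increasing instances, DO has $S\le2\ln N+O(1)$. In contrast, SPO can have linear regret on one such instance for exponentially long.

**Theorem 4.** *Let $f_i(n)=\frac12\min\{1,n/2^i\}$ for $i=0,\dots,N-1$. Then SPO has $R_T\ge T/192$ at every horizon with $4N\,N_{\rm init}\le T\le2^N$. Hence $S=\Omega(N)$ as $N\to\infty$.*

The proof uses only two properties of $p_i$. It bounds the future reward of every increasing concave continuation from above, and it is exact for an arm that has been seen to flatten. The theorem therefore holds for every index with these two properties.

## 5 Handling Noise

Suppose the algorithm observes $f_i(n)+\xi_i(n)$, where the $\xi_i(n)$ are independent, centered and $\sigma$-sub-Gaussian, and $\sigma$ is known. Regret is still measured with the $f_i$. Our lower bounds persist, because an algorithm with exact observations could add the noise itself.

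Fix $\lambda\ge1$ and $n_0=\lceil(4N(1+\sigma))^9\rceil$, and first pull each arm $n_0$ times. At a later step $t$, for an arm with $n$ pulls, set
$$
\ell=\lceil t/\lambda\rceil,\qquad b=\lceil n^{3/4}\rceil,\qquad \beta=\sigma\sqrt{12\ln(Nt)/b}.
$$
Let $\hat Y$ be the mean of its last $b$ observations and $\hat X$ the mean of the $b$ before them. Pull an arm maximizing
$$
\hat Y+(1+\ell/b)(\hat Y-\hat X)^++(3+2\ell/b)\beta .
$$

**Theorem 5.** *On every instance in $\mathcal B(N,K)$, this algorithm has $R_T=o(T)$ and*
$$
S\le(K+1)(1+\ln\lambda)+O\big(N/\lambda+\log(N(1+\sigma))\big).
$$

The choice $\lambda=(N+1)/(K+1)$ gives $O(\Psi(N,K)+\log(1+\sigma))$. The choice $\lambda=1$ gives $O(N+\log(1+\sigma))$ on all single-peaked bandits.

## 6 Conclusion

Sub-linear policy regret in single-peaked bandits follows from a finite budget that all horizons share. The optimal budget has order $N$ in general and order $\log N$ for monotone arms. Full optimism spends order $N$ in both cases, while damped optimism adapts to the number of peaks.

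**Limitations.** A bound on $S$ does not promise small regret at one prescribed horizon, which is impossible in general [3, 4]. The constants in Theorems 1 and 2 are far apart. The noisy algorithm has an impractically long initial phase, and its best tuning uses $K$.

**Future work.** It remains to find the leading constant when $K$ is proportional to $N$, and to adapt to $K$ under noise.

## A Proofs of the Results

### A.1 Forcing Regret at Every Scale

For a positive integer $s$, define
$$
\varphi_s^+(n)=\frac{3\min\{n,3s\}+\min\{n,5s\}}{14s},\qquad
\varphi_s^-(n)=\frac{\min\{n,2s\}+3\min\{n,4s\}}{14s}.
$$
Both functions are increasing and concave. They equal $2n/(7s)$ for $n\le2s$ and $1$ for $n\ge5s$. Consequently,
$$
\min\{1,n/(5s)\}\le\varphi_s^\pm(n)\le 2n/(7s).\tag{1}
$$

**Lemma 1.** *The sum $\sum_{m\le n}(\varphi_s^+(m)-\varphi_s^-(m))$ is zero for $n\le2s$ and for $n\ge5s$. It is at least $s/28$ for $3s\le n<4s$.*

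*Proof.* The function $14s(\varphi_s^+-\varphi_s^-)(m)$ equals $m-2s$ on $[2s,3s]$, $7s-2m$ on $[3s,4s]$ and $m-5s$ on $[4s,5s]$. It vanishes elsewhere. It is antisymmetric under $m\mapsto7s-m$, so its total sum is zero. For $3s\le n<4s$, its partial sum is
$$
\frac{s(s+1)}2+(n-3s)(4s-1-n)\ge \frac{s^2}2.\qquad\blacksquare
$$

**Proof of Theorem 1.** Let $s_k=\lfloor T_k/4\rfloor+1$. Then $s_{k+1}\ge17s_k$, and every $T\in H_k$ satisfies $3.5s_k\le T<4s_k$.

*The instance.* Split the indices $k$ into consecutive groups. Close a group as soon as its sum of $\varepsilon_k$ reaches $1$, unless it is the $P$-th group. This gives at most $P$ groups, each with sum at most $2$, and the last group is infinite. Put $w_k=(\varepsilon_k+1)/3$ if $k$ is first in its group, and $w_k=\varepsilon_k/3$ otherwise. The weights in each group sum to at most $1$.

Give each group $G$ its own pair of arms. For each $k\in G$ we will choose a favored arm $z_k$ in this pair. An arm $i$ of the pair has
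$$
f_i(n)=\sum_{k\in G}w_k\,\varphi^{\pm}_{s_k}(n),
$$
with the plus sign exactly when $i=z_k$. If $G$ has a last index $k$, replace $f_i(n)$ by $0$ for $n>4s_k$. Unused arms pay zero. The instance lies in $\mathcal B(N,2P-2)$, and it is increasing if $P=1$.

We choose the $z_k$ in order. Suppose $z_1,\dots,z_{k-1}$ are fixed. Write $s=s_k$ and take $T\in H_k$. The rewards $f_i(n)$ with $n\le4s$ do not depend on $z_l$ for $l>k$. Let $f^z$ be the instance with $z_k=z$. Let $f^0$ be the instance in which both arms of the current pair take the minus sign at $k$.

*An optimal allocation for $f^0$.* We claim that, for either arm $z$ of the current pair, some optimal allocation gives $n\in[3s,4s)$ pulls to $z$.

Start from any optimal allocation. Keep its pulls of positive reward on arms of earlier groups. There are at most $\sum_{l<k}8s_l\le s/2$ of these, so the number $n$ of remaining pulls lies in $[3s,4s)$.

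By Lemma 1, the two current arms have the same cumulative reward $F(n)$ in $f^0$. By (1), for $m\le4s$ they pay at least $m/(15s)$ on pull $m$, while arms of later groups pay at most $2m/(119s)$. All current and later arms are increasing on $[1,4s]$. So such an arm with $n_i\le n$ pulls earns
$$
F_i(n_i)\le\frac{n_i}{n}F_i(n)\le\frac{n_i}{n}F(n).
$$
The other remaining pulls pay zero. Moving all $n$ remaining pulls to $z$ therefore loses nothing, which proves the claim.

By Lemma 1, for both choices of $z$,
$$
\mathrm{OPT}_T(f^z)\ge\mathrm{OPT}_T(f^0)+\frac{w_ks}{28}\ge\mathrm{OPT}_T(f^0)+\frac{w_kT}{112}.
$$

*Choosing $z_k$.* Run the algorithm on $f^0$ with horizon $T<4s$. At most one current arm receives more than $2s$ pulls. Hence some current arm $z(T)$ receives at most $2s$ pulls with probability at least $1/2$. On this event, the run on $f^{z(T)}$ with the same random seed is identical and earns at most $\mathrm{OPT}_T(f^0)$. No run earns more than the optimum, so on $f^{z(T)}$,
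$$
R_T\ge w_kT/224\ge\varepsilon_kT/672 .
$$
Let $z_k$ be a most frequent value of $z(T)$ over $T\in H_k$. Later choices do not affect these horizons. $\blacksquare$

### A.2 The Regret of SPO

We identify a *pull* with a pair $e=(i,n)$ and write $f(e)=f_i(n)$. Given a level $\theta\in[0,1)$, call $e$ *high* if $f(e)>\theta$ and *low* otherwise. Let $a_i=a_i(\theta)$ be the first $n$ for which $(i,n)$ is high, or $\infty$ if there is none.

For one run, let $R_T^\theta$ be the number of high pulls in a fixed optimal allocation minus the number of high pulls in the run. The regret of the run is $\int_0^1R_T^\theta\,d\theta$, and $R_T^\theta$ is at most the number of low pulls in the run.

Fix horizons with $T_{k+1}\ge3T_k$. Let $A_k$ be the set of pulls that SPO makes at horizon $T_k$, and define
$$
\begin{aligned}
B_k&=A_k\setminus(A_1\cup\dots\cup A_{k-1}),\\
g_k&=\max\{f_i(n):n\le T_k+1,\ (i,n)\notin A_k\},\\
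W_k&=\sum_{e\in B_k}(g_k-f(e))^+ .
\end{aligned}
$$
Thus $W_k$ compares the pulls that are new in run $k$ with the best pull that this run left unmade.

**Lemma 2.** $\sum_kR_{T_k}/T_k\le3\sum_kW_k/T_k+\frac94U$.

*Proof.* Fix $\theta$. Let $L_k$ be the number of low pulls in $B_k$ if $g_k>\theta$, and $0$ otherwise. Then $\int L_k\,d\theta=W_k$. With $\Lambda_k=L_1+\dots+L_k$, we claim that
$$
R_{T_k}^\theta\le2\Lambda_k+\frac32\sum_{i:\,1<a_i\le T_k}a_i.\tag{2}
$$

If $g_k\le\theta$, then $A_k$ contains every high pull of the optimal allocation, so $R_{T_k}^\theta\le0$.

Otherwise, let $l<k$ be the last index with $g_l\le\theta$, or $l=0$ if there is none. Let $C=A_1\cup\dots\cup A_l$. The set $A_k\setminus C$ lies in $B_{l+1}\cup\dots\cup B_k$, so it contains at most $\Lambda_k$ low pulls. This proves (2) if $l=0$. If $l\ge1$, then $|C|\le\frac32T_l\le T_k/2$, and there are two cases.

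- All pulls in $A_k\setminus C$ are low. Then $R_{T_k}^\theta\le T_k\le2\Lambda_k$.
- Some $(i,n)\in A_k\setminus C$ is high. Since $g_l\le\theta$, we have $n>T_l+1$, and the pull $(i,T_l+1)\notin A_l$ is low. The high pulls of an arm form an interval, so $T_l+1<a_i\le T_k$. Hence $R_{T_k}^\theta\le\Lambda_k+|C|\le\Lambda_k+\frac32a_i$.

Divide (2) by $T_k$ and sum over $k$, using $\sum_{k:T_k\ge x}1/T_k\le3/(2x)$. The right-hand side sums to at most
$$
3\sum_k\frac{L_k}{T_k}+\frac94\,\#\{i:1<a_i<\infty\}.
$$
Now integrate over $\theta$. The last count integrates to $\sum_i(\sup f_i-f_i(1))=U$. $\blacksquare$

**Lemma 3.** $\sum_kW_k/T_k\le6U+O(\log N)$.

*Proof.* Let $D(y)=\sum_i\Delta_i^+(y+1)$, so that $\sum_{y\ge1}D(y)=U$. Fix $T=T_k$, and let the unmade pull $(j,m)$ attain $g_k$. Consider a step after the initial phase, with $h$ steps left. At this step $n_j<m$. For every $x\ge1$,
$$
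\min\{1,f_j(n_j)+x\Delta_j^+(n_j)\}\ \ge\ f_j(n_j)+\sum_{y=n_j}^{n_j+x-1}\Delta_j^+(y+1),
$$
because $\Delta_j^+$ is decreasing and the right-hand side is a value of $f_j$.

Average over $x=1,\dots,h$. The term with index $y\ge n_j$ is absent for a fraction at most $\min\{1,y/h\}\le\sqrt{y/h}$ of the values of $x$. Keeping only the terms with $y<m$ gives
$$
\frac{p_j}{h}\ge g_k-\sum_{y\le T}D(y)\sqrt{y/h}.
$$

If SPO makes the pull $(i,n)$ at this step, then
$$
\frac{p_j}{h}\le\frac{p_i}{h}\le f_i(n)+\Delta_i^-(n)+T\Delta_i^+(n-1).
$$
Therefore
$$
(g_k-f_i(n))^+\le T\Delta_i^+(n-1)+\sum_{y\le T}D(y)\sqrt{y/h}+\Delta_i^-(n).
$$

We sum over $B_k$, divide by $T_k$, and sum over $k$.

- The first terms contribute at most $U$, since the sets $B_k$ are disjoint.
- Since $\sum_{h\le T}h^{-1/2}\le2\sqrt T$, the second terms contribute at most
$$
2\sum_yD(y)\sum_{k:T_k\ge y}\sqrt{y/T_k}\le\frac{2U}{1-3^{-1/2}}\le5U .
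$$
- The third terms and the pulls of the initial phase contribute at most $\sum_k\min\{1,N(N_{\rm init}+1)/T_k\}$. There are $O(\log N)$ indices with $T_k\le N^2$. The other indices contribute $O(1)$ in total, because $N_{\rm init}=O(\sqrt{T_k})$. $\blacksquare$

**Proof of Theorem 2.** The first inequality holds because $1/(T+1)$ sums to at most $1$ over each dyadic block. Choose a maximizing horizon in each block, and split the blocks according to $j\bmod3$. Each of the three resulting sequences has ratios at least $3$. By Lemmas 2 and 3, each contributes at most $21U+O(\log N)$. $\blacksquare$

**Proof of Corollary 1.** For part 1, Cauchy condensation gives $\sum_k\varepsilon(20^k)<\infty$. Take $T_k=20^{k+k_0}$ and $\varepsilon_k=672\,\varepsilon(T_k/20)$, with $k_0\ge1$ so large that $\sum_k\varepsilon_k\le1$. Apply Theorem 1 with $P=1$ and with $H_k$ the set of all integers in $[0.9T_k,T_k]$.

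For part 2, if $E$ had positive lower density, partial summation would give $\sum_{T\in E}\varepsilon(T)/T=\infty$. This sum is at most $\sum_TR_T/T^2\le2S$, which is finite by Theorem 2.

For part 3, choose the $T_k$ so sparse that the numbers $\varepsilon_k=672\,\varepsilon(T_k)$ sum to at most $1$. Apply Theorem 1 with $P=1$ and $H_k=\{T_k\}$. $\blacksquare$

### A.3 The Cost of Peaks

**Proof of Theorem 3, part 1.** We begin with the asymptotic statement. Let $M=\lfloor N/(2K+2)\rfloor\to\infty$, $q=\lceil\ln M\rceil$ and $\varepsilon=1/q$. Draw a random instance with three kinds of arms.

- A *safe* arm always pays $\varepsilon$.
- There are $K+1$ groups of $M$ arms, numbered $i=1,2,\dots$ group by group. Arm $i$ has scale $s_i=N^{2i}$. Each group has one uniformly random *winner*, which pays $\min\{1,\varepsilon n/s_i\}$. In the first $K$ groups, the winner drops to zero after $Ms_i$ pulls. The other arms of a group pay $\varepsilon\min\{1,n/s_i\}$.
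- The remaining $N_0\ge N/2-1$ arms pay zero, except for a uniformly random one that pays $1$ on its first $N_0$ pulls and zero afterwards.

All choices are independent. Every outcome lies in $\mathcal B(N,K)$.

*Short horizons.* If $T\le\varepsilon N_0$, the algorithm finds the special arm of the third kind with probability at most $T/N_0\le\varepsilon$. All other available pulls pay at most $\varepsilon$. Hence $\mathbb E R_T\ge(1-2\varepsilon)T$. These horizons contribute at least
$$
(1-2\varepsilon)\ln(\varepsilon N_0/2)=(1-o(1))\ln N
$$
to $\mathbb ES$.

*The horizons of one arm.* Suppose arm $i$ is followed by $d\ge1$ arms in its group. Write $s=s_i$, and consider the horizons
$$
q^2s\le T\le d\,\varepsilon s/4.\tag{3}
$$
They lie in $(s_i,s_{i+1})$, so the ranges of different arms are disjoint from each other and from the short horizons.

Condition on the special arm and on the winners of earlier groups. Within $T$ pulls, an arm numbered after $i$ pays at most $\varepsilon$ and looks the same whether or not it is a winner. Consider two events:

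- (a) Arm $i$ is the winner of its group. This has probability $1/M$.
- (b) The winner of its group comes after $i$. This has probability $d/M$.

Within the horizon, the two events differ only in the rewards $f_i(n)$ with $n>s$. So the probability $p$ that the algorithm pulls $i$ more than $s$ times is the same under both.

Under (b), a run that pulls $i$ more than $s$ times has regret at least $\varepsilon(s-1)/2\ge\varepsilon s/4$, because it could have given those pulls to the safe arm.

Under (a), consider a run that pulls $i$ at most $s$ times. At most $N_0+M\sum_{i'<i}s_{i'}\le s$ of its pulls pay more than $\varepsilon$, so it earns at most $\varepsilon T+s\le2\varepsilon T$. Pulling only arm $i$ earns at least $T-qs\ge(1-\varepsilon)T$.

Combining the two events and using (3),
$$
\mathbb ER_T\ge p\,\frac dM\,\frac{\varepsilon s}{4}+(1-p)\frac{(1-3\varepsilon)T}{M}\ge\frac{(1-3\varepsilon)T}{M}.
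$$

*Summation.* The sum of $1/(T+1)$ over the range (3) is at least $\ln(d/(8q^3))$. This also holds if the range is empty. So each group contributes at least
$$
\frac{1-3\varepsilon}{M}\sum_{d=1}^{M-1}\ln\frac{d}{8q^3}=(1-o(1))\ln M .
$$
Thus $\mathbb ES\ge(1-o(1))(\ln N+(K+1)\ln M)=(1-o(1))\Psi(N,K)$, and some outcome is at least as large as the mean.

It remains to treat the case where $N/(K+1)$ is bounded by a constant. Apply Theorem 1 with
$$
P=\min\{\lfloor N/2\rfloor,\lfloor K/2\rfloor+1\}\ge(K+1)/4,
$$
with $\varepsilon_k=1$ for $k\le P$ and $\varepsilon_k=0$ afterwards, and with $H_k$ the set of all integers in $[0.9T_k,T_k]$. Each of the first $P$ sets $H_k$ contributes a constant to $S$. Hence $S=\Omega(N)$, while $\Psi(N,K)=O(N)$. $\blacksquare$

The upper bounds rest on the following lemma, which applies to any infinite sequence of pulls.

**Lemma 4.** *Fix an instance in $\mathcal B(N,K)$ and numbers $\lambda_1\ge\dots\ge\lambda_{K+1}\ge1$. Before step $t$, let $n_i$ be the pull counts. Let $\kappa_t$ count the arms for which $f_i(1),\dots,f_i(n_i)$ contains both a strict increase and a strict decrease. Put $\ell_t=\lceil t/\lambda_{\kappa_t+1}\rceil$ and*
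$$
u_t=\max_i\ \max\{f_i(m):\max\{1,n_i\}\le m\le n_i+\ell_t\}.
$$
*If $r_t\le u_t$ denotes the reward at step $t$, then*
$$
S\le\sum_{t\ge1}\frac{u_t-r_t}{t}+\sum_{j=1}^{K+1}(1+\ln\lambda_j).
$$

*Proof.* Fix $\theta$ and use the notation of Section A.2. List the arms with $1<a_i<\infty$ in order of $a_i$, and write these values as $a_{(1)}\le a_{(2)}\le\cdots$. Let $\Gamma_T=\#\{t\le T:r_t\le\theta<u_t\}$. We claim that
$$
R_T^\theta\le\Gamma_T+\sum_{j\le K+1:\ a_{(j)}\le T}\min\{T,\lambda_ja_{(j)}\}.\tag{4}
$$

Let $\tau$ be the last step $t\le T$ with $u_t\le\theta$, or $0$ if there is none. Counting low pulls gives $R_T^\theta\le\Gamma_T+\tau$. So we may assume that $\tau>0$ and $R_T^\theta>0$.

Call an arm *open* if it has a high pull that is still unmade before step $\tau$. Since $R_T^\theta>0$, some open arm has $a_i\le T$. All pulls in the definition of $u_\tau$ are low, and the high pulls of an arm form an interval. Hence every open arm has $a_i>n_i+\ell_\tau\ge1$ and appears in the list.

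Let $j$ be the position of the first open arm in the list. Then $\ell_\tau<a_{(j)}\le T$. Each earlier arm in the list started low, has had all its high pulls made, and was low on its latest pull. Thus $\kappa_\tau\ge j-1$. It follows that $j\le K+1$ and
$$
\tau\le\lambda_{\kappa_\tau+1}\,\ell_\tau\le\lambda_ja_{(j)} .
$$
This proves (4).

Divide (4) by $T(T+1)$, sum over $T$, and integrate over $\theta$. We have $\int\Gamma_T\,d\theta=\sum_{t\le T}(u_t-r_t)$ and $\sum_{T\ge t}\frac1{T(T+1)}=\frac1t$, which gives the first term. The second term follows from
$$
\sum_{T\ge a}\frac{\min\{T,\lambda a\}}{T(T+1)}\le\int_a^\infty\frac{\min\{x,\lambda a\}}{x^2}\,dx=1+\ln\lambda.\qquad\blacksquare
$$

**Proof of Theorem 3, part 2.** Apply Lemma 4 with $\lambda_j=(N+1)/j$. Suppose DO pulls an arm $i$ with $n=n_i\ge2$ at step $t$. Since every $\Delta_j^+$ is decreasing, $u_t$ is at most the largest index, which is $f_i(n)+\ell_t\Delta_i^+(n)$. Hence
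$$
u_t-r_t\le t\,\frac{K+1}{N+1}\,\Delta_i^+(n)+d_t,\qquad d_t=\min\{1,\Delta_i^+(n)+\Delta_i^-(n+1)\}.
$$
For the first $2N$ steps, use $u_t-r_t\le d_t:=1$.

We have $0\le d_t\le1$ and $\sum_td_t\le4N$, so $\sum_td_t/t\le1+\ln(4N)\le\ln N+3$. The other terms contribute at most $U(K+1)/(N+1)\le K+1$. Finally, the inequality $(K+1)!\ge((K+1)/e)^{K+1}$ gives
$$
\sum_{j=1}^{K+1}(1+\ln\lambda_j)\le(K+1)+(K+1)\ln\frac{e(N+1)}{K+1}.
$$
The total is at most $\Psi(N,K)+2K+5$. $\blacksquare$

### A.4 SPO on Monotone Bandits

**Proof of Theorem 4.** Arm $0$ always pays $1/2$, so $\mathrm{OPT}_T=T/2$. Call a pull $(i,n)$ *early* if $i\ge1$ and $n\le2^i+1$. The loss $\frac12-f_i(n)$ is nonnegative and decreasing in $n$. Its mean over the early pulls of arm $i$ is $\frac{2^i-1}{4(2^i+1)}\ge\frac1{12}$. So $R_T$ is at least one twelfth of the number of early pulls made, and it suffices to find $T/16$ of them.

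Since $16\le T\le2^N$, there is an arm $i\ge1$ with $T/16<2^i\le T/8$. If SPO pulls it more than $2^i$ times, we are done.

Otherwise its observed slope remains $2^{-i-1}$. At every step after the initial phase with $h\ge T/2$ steps left,
$$
p_i\ge\sum_{x=1}^h\min\{1,x/2^{i+1}\}\ge h-2^i\ge3h/4 .
$$
An arm whose next pull is not early has observed slope zero and index $h/2$. So SPO makes an early pull at each of these steps. There are at least $T/2-N\,N_{\rm init}\ge T/4$ of them.

The resulting bound $R_T\ge T/192$ holds from $T=O(N\log N)$ up to $T=2^N$. Hence $S\ge(N\ln2-O(\log N))/192$. $\blacksquare$

### A.5 Noisy Observations

**Proof of Theorem 5.** Apply Lemma 4 to each run, with all $\lambda_j=\lambda$. It suffices to bound $\mathbb E\sum_t(u_t-r_t)/t$. The initial phase contributes at most $1+\ln(Nn_0)=O(\log(N(1+\sigma)))$.

*The index without noise.* Fix an arm $f$ with $n\ge n_0$ pulls, and note that $2b\le n/2$. Let $X$ and $Y$ be the true means over the two windows, and let
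$$
v=Y+(1+\ell/b)(Y-X)^+.
$$
We claim that $v\ge f(m)$ for $n\le m\le n+\ell$. We may assume that $f(m)>Y$.

On $[1,m]$, put $\tilde f(x)=\min\{f(m),f(x)\}$. This equals the minimum of $f(m)$ and the running maximum of $f$, so it is increasing and concave. Some point of the last window has $f(x)<f(m)$, so $\tilde f=f$ on the preceding window. For each $x$ in the last window, concavity gives
$$
f(m)\le\tilde f(x)+(1+\ell/b)\big(\tilde f(x)-\tilde f(x-b)\big)\le f(x)+(1+\ell/b)\big(f(x)-f(x-b)\big).
$$
Averaging over $x$ proves the claim.

*Concentration.* Call step $t$ *good* if, for all arms and all $n_0\le n<t$, both window means are within $\beta$ of their expectations. By a union bound, step $t$ fails to be good with probability at most $4(Nt)^{-5}$. Such steps contribute $O(1)$ in expectation.

At a good step, each index lies in $[v,v+10t\beta/b]$, because $b,\ell\le t$. In particular, $u_t$ is at most the index of the arm that is pulled.

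*Summation.* Suppose that arm has $n$ previous pulls. Let $Z^\pm$ be the sum of its $\Delta^\pm(x)$ over $n-2b+2\le x\le n+1$. Then $Y-r_t\le Z^-$ and $(Y-X)^+\le Z^+$. Using $\ell\le1+t/\lambda$ and $t>n$,
$$
\frac{u_t-r_t}{t}\le\frac{Z^-+2Z^+}{n}+\frac{Z^+}{\lambda b}+\frac{10\beta}{b}.\tag{5}
$$

For each arm, each value of $n$ occurs at most once. A given $x$ enters $Z^\pm$ for $O(x^{3/4})$ values of $n$, all of which satisfy $n=\Theta(x)$. So, per arm, the first term of (5) sums to $O(n_0^{-1/4})=O(1/N)$, and the second sums to $O(1/\lambda)$.

At steps with $t<(Nn)^2$ we have $\ln(Nt)\le5\ln n$. The third term is then $O(\sigma n^{-10/9})$, which sums to $O(\sigma n_0^{-1/9})=O(1/N)$ per arm. At the other steps, we use $(u_t-r_t)/t\le(Nn)^{-2}$ in place of (5), and these terms sum to $O(1)$ over all arms. This proves the bound on $S$.

Finally, the algorithm does not use the horizon, so $|R_{T+1}-R_T|\le1$. If $R_T\ge\delta T$, the horizons in $[T,(1+\delta/2)T]$ contribute $\Omega(\delta^2)$ to $S$. Since the series converges, this happens for only finitely many $T$, for each $\delta>0$. Hence $R_T=o(T)$. $\blacksquare$
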